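\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=2cm,a4paper]{geometry}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Cond}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\qMP{{\rm MP}}
\def\ri{{\rm i}}
\def\Gt{\widetilde{G}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Operator convexity and free infinite divisibility]{Operator convexity, free infinite divisibility and the Gaussian laws of type B}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The law $\qMP_{\alpha,q}$ of a Gaussian operator of type B is the limit in Ejsmont's noncommutative central limit theorem. Bo\.zejko, Ejsmont and Hasebe conjectured that it is freely infinitely divisible for $-1\le\alpha\le0\le q\le1$. We prove this conjecture and find the exact range of $\alpha$ for every $q\in[0,1]$. It is an interval $[-1,\alpha_c(q)]$, where $\alpha_c(q)=q$ for $q\le q_0=0.3615\ldots$ and $q<\alpha_c(q)<1$ for $q_0<q<1$.

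The proof rests on a general criterion. A probability density $p$ on $h((-1,1))$ is freely infinitely divisible whenever $p(h(s))=\sqrt{1-s^2}\,e^{-U(s)}$, with $h$ operator monotone and $U$ operator convex on $(-1,1)$. Conversely, a bounded continuous function $U$ is operator convex if the densities proportional to $\sqrt{1-x^2}\,e^{-tU(x)}$ are freely infinitely divisible for all $t>0$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{The Gaussian variables of type B}
Let $H$ be the complexification of a real Hilbert space, equipped with a self-adjoint involution $x\mapsto\bar x$, and let $\alpha,q\in(-1,1)$. Starting from the hyperoctahedral groups, Bo\.zejko, Ejsmont and Hasebe \cite{BEH15} built a Fock space over $H$ on which
$$
b_{\alpha,q}(x)b^\ast_{\alpha,q}(y)-q\,b^\ast_{\alpha,q}(y)b_{\alpha,q}(x)=\langle x,y\rangle I+\alpha\langle x,\bar y\rangle q^{2N},
$$
where $N$ is the number operator. The sum $b_{\alpha,q}(x)+b^\ast_{\alpha,q}(x)$ is called the \emph{Gaussian operator of type B}. Ejsmont \cite{E17} extended the central limit theorem of Speicher \cite{S92} to this operator (see also \cite{BE18}). He obtained its moments from sums of non-self-adjoint matrices which commute up to random scalars. Here we ask whether the same law can be reached by summing small self-adjoint variables which are \emph{free}.

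\subsection{Distribution}
For $\alpha,q\in[-1,1]$ let $\qMP_{\alpha,q}$ be the probability measure which orthogonalizes the polynomials given by $P_{-1}=0$, $P_0=1$ and
\begin{equation}\label{eq:recursion}
tP_n(t)=P_{n+1}(t)+(1+q+\dots+q^{n-1})(1+\alpha q^{n-1})P_{n-1}(t).
\end{equation}
It depends weakly continuously on $(\alpha,q)$. The Gaussian operator attached to a unit vector $x$ has the vacuum distribution $\qMP_{\alpha\langle x,\bar x\rangle,q}$ \cite[Theorem 3.3]{BEH15}.

For $|q|<1$ we denote by $\mu_{\alpha,q}$ the image of $\qMP_{\alpha,q}$ under $t\mapsto t\sqrt{1-q}/2$. This is the Al-Salam--Chihara measure with parameters $\pm\sqrt\alpha$; see \cite{AW85} and \cite[Section 14.8]{KLS10}. Put
$$
\ell(c)=\frac{4c}{(1+c)^2},
$$
which is an increasing bijection of $(-1,1]$ onto $(-\infty,1]$. If $|\alpha|<1$, then $\mu_{\alpha,q}$ has on $(-1,1)$ the density
\begin{equation}\label{eq:density}
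\sqrt{1-x^2}\;\Pi_\alpha(x),\qquad
\Pi_\alpha(x)=C_{\alpha,q}\,\frac{\prod_{k\ge1}\big(1-\ell(q^k)x^2\big)}{\prod_{k\ge0}\big(1-\ell(\alpha q^{2k})x^2\big)},
\end{equation}
with a normalizing constant $C_{\alpha,q}>0$. By monotone convergence, this formula is also valid for $\alpha=1$.

\begin{example}\label{ex:special}
The following cases can be read off from \eqref{eq:recursion}.
\begin{enumerate}[\rm(1)]
\item $\qMP_{\alpha,1}$ is the centered normal law of variance $1+\alpha$, and $\qMP_{-1,q}=\delta_0$;
\item $\qMP_{0,q}$ is the $q$--Gaussian law, and for $|q|<1$ we have $\mu_{q,q}=\mu_{0,q^2}$;
\item $\qMP_{\alpha,0}$ is a symmetric free Meixner law, with fourth free cumulant $-\alpha(1+\alpha)$.
\end{enumerate}
\end{example}

\subsection{Free infinite divisibility}
A probability measure on $\R$ is \emph{freely infinitely divisible} (FID) if it has a free convolution root of every order. Bercovici and Voiculescu \cite{BV93} characterized these measures through the inverse of the Cauchy transform. This inverse is seldom explicit, so the property is hard to recognize from a density.

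Saitoh and Yoshida \cite{SY01} settled the free Meixner case. Belinschi, Bo\.zejko, Lehner and Speicher \cite{BBLS11} discovered that the normal law is FID, and Anshelevich, Belinschi, Bo\.zejko and Lehner \cite{ABBL10} proved the same for the $q$--Gaussian laws with $q\in[0,1]$. Later came ultraspherical laws \cite{AB13}, some classical Meixner laws \cite{BH13}, many beta, gamma and Student laws \cite{H14}, and powers of free Poisson, gamma and related variables \cite{H16}. The three cases in Example \ref{ex:special}, together with computations of free cumulants, led to the following problem.

\medskip
\noindent\textbf{Conjecture} (\cite[Conjecture 3.5]{BEH15})\textbf{.} The measure $\qMP_{\alpha,q}$ is FID for all $\alpha\in[-1,0]$ and $q\in[0,1]$.

\subsection{Goal and overview of the paper}
We show that free infinite divisibility can be deduced from the shape of a density by means of Loewner's classes of functions. There are three results.
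\begin{enumerate}[\rm(1)]
\item If $h$ is operator monotone and $U$ is operator convex on $(-1,1)$, then a probability density $p$ on $h((-1,1))$ with $p(h(s))=\sqrt{1-s^2}\,e^{-U(s)}$ is FID. There are versions for unbounded intervals, and no symmetry is required (Theorem \ref{th:criterion}).
\item A bounded continuous function $U$ on $(-1,1)$ is operator convex if and only if all the laws with densities proportional to $\sqrt{1-x^2}\,e^{-tU(x)}$, $t>0$, are FID (Theorem \ref{th:converse}).
\item The Conjecture is true. For every $q\in[0,1]$ we determine all $\alpha$ for which $\qMP_{\alpha,q}$ is FID. They form an interval containing $[-1,q]$ (Theorem \ref{th:typeB} and Proposition \ref{prop:exact}).
\end{enumerate}
For $q\in(-1,0)$ we settle the case $\alpha\ge q$. The triangle $-1<\alpha<q<0$ is left open.

Two ingredients of the proof come from earlier work. The plan of inverting an analytic continuation of the Cauchy transform is that of \cite{BBLS11,ABBL10,AH13}. The idea of controlling this continuation by the sign of the real part of the continued density is due to Hasebe \cite{H14,H16}, who applies it along suitable half-lines. What we add is the link with Loewner's classes and a degree count at a single pole, which replaces the construction of contours and the study of critical points.

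Section \ref{sec:prelim} collects the facts that we quote, together with two lemmas. The general criterion and its converse are proved in Section \ref{sec:criterion}. Section \ref{sec:typeB} is devoted to the laws of type B.

\section{Preliminaries}\label{sec:prelim}
\subsection{Transforms}
We write $\C^+$ and $\C^-$ for the open upper and lower half-planes. Let $\mu$ be a compactly supported probability measure on $\R$. Its Cauchy transform
$$
G_\mu(z)=\int_\R\frac{d\mu(x)}{z-x}
$$
maps $\C^\pm$ into $\C^\mp$, and
\begin{equation}\label{eq:F}
\im\frac1{G_\mu(z)}\ge\im z,\qquad z\in\C^+.
\end{equation}
If $\mu$ has a density $p$ which is H\"older continuous on $\R$, then $G_\mu$ is bounded and extends continuously to each of the two closed half-planes. The boundary values satisfy
\begin{equation}\label{eq:jump}
\im G_\mu(x\pm\ri0)=\mp\pi p(x),\qquad G_\mu(x+\ri0)=G_\mu(x-\ri0)-2\pi\ri\,p(x).
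\end{equation}
Near infinity $G_\mu$ has an inverse $K_\mu$. The expansion
$$
R_\mu(w)=K_\mu(w)-\frac1w=\sum_{n\ge1}\kappa_n(\mu)w^{n-1}
$$
defines the free cumulants. We use two standard facts.
\begin{enumerate}
\item[(F1)] A compactly supported $\mu$ is FID if and only if $R_\mu$ continues from a small lower half-disc to an analytic map $\C^-\to\C^-\cup\R$. In that case $(\kappa_{n+2}(\mu))_{n\ge0}$ is the moment sequence of a finite positive measure. See \cite[Theorem 5.10]{BV93} and \cite[Lecture 13]{NS06}.
\item[(F2)] The class of all FID probability measures is closed under affine maps and under weak convergence; see \cite{BT02}.
\end{enumerate}

\begin{Lem}\label{lem:obstruction}
Let $\mu\ne\delta_0$ be symmetric and compactly supported. Suppose that $K_\mu$ continues to a real-analytic, real-valued function on $(0,\infty)$ which is bounded near $+\infty$. Then $\mu$ is not FID.
\end{Lem}
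\begin{proof}
The function $R_\mu$ is odd, so it continues analytically along the whole real line and is bounded there. Suppose that $\mu$ is FID. By (F1) and reflection, $R_\mu$ is then an entire function which maps $\C^-$ into $\C^-\cup\R$. Such a function is affine. Being bounded on $\R$, it is constant. This contradicts $\kappa_2(\mu)>0$.
\end{proof}

\subsection{Operator monotone and operator convex functions}
A real function on an open interval is \emph{operator monotone}, respectively \emph{operator convex}, if it is increasing, respectively convex, on the self-adjoint matrices of every size with spectrum in that interval. Both classes are convex cones, closed under pointwise limits. On $(-1,1)$ they consist exactly of the functions
\begin{equation}\label{eq:loewner}
h(s)=c+\int_{[-1,1]}\frac{s}{1-ts}\,d\nu(t),\qquad\text{respectively}\qquad
U(s)=c+c's+\int_{[-1,1]}\frac{s^2}{1-ts}\,d\nu(t),
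\end{equation}
where $c,c'\in\R$ and $\nu$ is a finite positive measure. In particular, a nonconstant operator monotone function has a positive derivative. On $(0,\infty)$ the functions $\log s$, $s^r$ and $-s^{-r}$ with $0<r\le1$ are operator monotone, while $-\log s$ and $s^r$ with $1\le r\le2$ are operator convex. For all of this see \cite[Chapter V]{Bh97}.

We call $h$ a \emph{regular monotone function} if
\begin{equation}\label{eq:regh}
h(s)=c+\varepsilon s+\sum_{j=1}^m\frac{\lambda_j}{x_j-s},\qquad c\in\R,\quad \varepsilon>0,\quad\lambda_j\ge0,\quad x_j\in\R\setminus[-1,1].
\end{equation}
We call $U$ a \emph{regular convex function} if
\begin{equation}\label{eq:regU}
U(s)=c+\int_\R\frac{\theta(x)}{x-s}\,dx,\qquad c\in\R,\quad\theta\in C_c^\infty(\R\setminus[-1,1]),\quad x\theta(x)\ge0.
\end{equation}
Such a function $U$ is analytic at infinity. It extends continuously from $\C^-$ to the real line, where $\im U(x-\ri0)=-\pi\theta(x)$.

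\begin{Lem}\label{lem:approx}
A function which is operator monotone (respectively operator convex) on an open interval containing $[-1,1]$ is a limit in $C^1[-1,1]$ of regular monotone (respectively regular convex) functions.
\end{Lem}
\begin{proof}
After a dilation, \eqref{eq:loewner} shows that our function has a representing measure $\nu$ supported in $[-r,r]$ for some $r<1$. The closure of each regular class is a convex cone containing the constants. It is therefore enough to treat the integrands in \eqref{eq:loewner} for $0<|t|<1$ and, in the convex case, the functions $\pm s$.

In the monotone case we use $\frac{s}{1-ts}=\frac{t^{-2}}{t^{-1}-s}-t^{-1}$. In the convex case, let $\theta$ concentrate at the point $1/t$. This shows that $\frac1{1-ts}$ lies in the closure. Hence so do
$$
\pm s=\lim_{t\to0^\pm}\frac1{|t|}\Big(\frac1{1-ts}-1\Big)
\qquad\text{and}\qquad
\frac{s^2}{1-ts}=\frac1{t^2}\Big(\frac1{1-ts}-1-ts\Big).
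$$
\end{proof}

\section{A criterion for free infinite divisibility}\label{sec:criterion}
The measures covered by the criterion are the following.

\begin{Cond}\label{cond}
The probability measure $\mu$ has a density $p$ which is described by the data below.
\begin{enumerate}
\item (reference weight) The pair $(J,\omega(s))$ is one of
$$
\big((-1,1),\sqrt{1-s^2}\big),\qquad\big((0,\infty),\sqrt s\big),\qquad(\R,1);
$$
\item (change of abscissa) $h$ is a nonconstant operator monotone function on $J$;
\item (potential) $U$ is an operator convex function on $J$;
\item (density) $p$ vanishes outside $h(J)$, and $p(h(s))=\omega(s)e^{-U(s)}$ for $s\in J$.
\end{enumerate}
\end{Cond}

\begin{remark}
(1). There is no Jacobian in the last condition, so $h$ acts on the graph of the density. A normalizing constant can always be absorbed into $U$.

\noindent(2). Let $J=(-1,1)$ and let $U$ be constant. The choice $h(s)=s/(1-ts)$ with $0<|t|<1$ gives an affine image of a Marchenko--Pastur law. By \eqref{eq:loewner}, a general $h$ amounts to averaging such graphs, and their limiting cases, in the horizontal direction.

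\noindent(3). The exponent $1/2$ in $\sqrt{1-s^2}$ cannot be lowered. For $-1<\beta<1/2$ the law with density proportional to $(1-x^2)^\beta$ has a negative fourth free cumulant.
\end{remark}

\begin{theorem}\label{th:criterion}
Every probability measure which satisfies Assumption \ref{cond} is FID.
\end{theorem}

The analytic part of the proof is isolated in the next proposition. It allows a finite exceptional set $E$, which will be nonempty only in Section \ref{sec:typeB}.

\begin{Prop}\label{prop:inversion}
Let $h$ be a regular monotone function and let $E\subset\R\setminus[-1,1]$ be finite. Let $f$ be continuous on $(\C^-\cup\R)\setminus E$, and analytic without zeros on $\C^-$. Assume that
\begin{enumerate}[\rm(a)]
\item on $[-1,1]$ the function $f$ is $\sqrt{1-s^2}$ times a smooth positive function;
\item $|\arg f(x)|\ge\pi/2$ for all real $x\notin E$ with $|x|>1$ and $f(x)\ne0$, where $\arg f$ is the continuous branch which vanishes on $(-1,1)$;
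\item for large $|s|$ the function $f$ agrees with a meromorphic function having a simple pole at $\infty$;
\item $p=f\circ h^{-1}$ is the density of a probability measure $\mu$ on $h([-1,1])$.
\end{enumerate}
Define
\begin{equation}\label{eq:continuation}
\Gt(s)=G_\mu(h(s))-2\pi\ri f(s),\qquad s\in\C^-\cup(-1,1),
\end{equation}
where boundary values of $G_\mu$ are taken from below. Let $D$ be the connected component of $\{\im\Gt<0\}$ which contains $(-1,1)$. If the closure of $D$ does not meet $E$, then $\mu$ is FID.
\end{Prop}

\begin{proof}
By \eqref{eq:regh} we have $h(\C^\pm)\subset\C^\pm$, and $h'>0$ on $[-1,1]$. By (a), the density $p$ is H\"older continuous on $\R$. Hence $G_\mu$ is bounded and \eqref{eq:jump} applies. In particular $\im\Gt=-\pi f<0$ on $(-1,1)$, so $D$ is well defined.

Since $\im G_\mu(h(s))\ge0$, formula \eqref{eq:continuation} gives
\begin{equation}\label{eq:barrier}
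2\pi\re f(s)\ge-\im\Gt(s),\qquad s\in\C^-\cup(-1,1).
\end{equation}
Thus $\re f>0$ on $D$. The set $D$ is connected and $\arg f=0$ on $(-1,1)$, and therefore
\begin{equation}\label{eq:arg}
|\arg f|<\pi/2\quad\text{on }D.
\end{equation}

\noindent\emph{Step 1. A Riemann surface.}
Let $X$ be the disjoint union of $\C^+$ and $D$, where each $s\in(-1,1)\subset D$ is attached to $\C^+$ at the boundary point $h(s)$. Define $Z\colon X\to\C$ to be the identity on $\C^+$ and $h$ on $D$. Near each point of $(-1,1)$ the map $Z$ is a homeomorphism onto an open set, and we use it as a chart there. This makes $X$ a connected Riemann surface on which $Z$ is analytic.

Define $\mathcal G\colon X\to\C^-$ to be $G_\mu$ on $\C^+$ and $\Gt$ on $D$. By \eqref{eq:jump} it is continuous across $(-1,1)$. By Morera's theorem it is analytic on $X$.

\smallskip
\noindent\emph{Step 2. The map $\mathcal G$ is proper.}
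Consider a sequence in $X$ whose images converge to some $w\in\C^-$. We have to find a subsequence which converges in $X$. There are two situations.

\noindent Situation 1. Infinitely many terms $z_n$ lie in $\C^+$. They are bounded because $w\ne0$, so we may assume that $z_n\to z\in\C^+\cup\R$. If $z$ is real, then $\pi p(z)=-\im w>0$, so $z\in h((-1,1))$. In either case $z_n$ converges in $X$.

\noindent Situation 2. Infinitely many terms $s_n$ lie in $D$. They are bounded, because $G_\mu$ is bounded and $f(s)\to\infty$ as $s\to\infty$. We may assume that $s_n\to s$, and $s\notin E$ by hypothesis. From \eqref{eq:barrier} we get $2\pi\re f(s)\ge-\im w>0$. Hence $s\ne\pm1$, and $\arg f$ is continuous at $s$. By \eqref{eq:arg} we have $|\arg f(s)|\le\pi/2$, and equality is impossible since $\re f(s)>0$. Now (b) shows that $s\in\C^-\cup(-1,1)$. As $\Gt(s)=w\in\C^-$ and $s$ is a limit of points of $D$, we conclude that $s\in D$.

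\smallskip
\noindent\emph{Step 3. The degree of $\mathcal G$ is one.}
A proper nonconstant analytic map between connected Riemann surfaces takes every value the same finite number of times, counted with multiplicity. We count the preimages of one large value.

The function $G_\mu\circ h$ is analytic at infinity. By (c), there is therefore an $M$ such that $\Gt$ is univalent on $\C^-\cap\{|s|>M\}$. On the rest of $X$ the function $\mathcal G$ is bounded. Indeed, $G_\mu$ is bounded, and $f$ is continuous on the compact set $\overline D\cap\{|s|\le M\}$. So a large $w\in\C^-$ has at most one preimage, and this preimage is simple. It follows that $\mathcal G\colon X\to\C^-$ is biholomorphic.

\smallskip
\noindent\emph{Step 4. Conclusion.}
Put $K=Z\circ\mathcal G^{-1}$, which is analytic on $\C^-$. For small $w\in\C^-$ the point $K_\mu(w)$ lies in $\C^+$ and is sent to $w$ by $\mathcal G$. Hence $K$ continues $K_\mu$.

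Let $w\in\C^-$. If $\mathcal G^{-1}(w)\in\C^+$, then $\im K(w)\le\im(1/w)$ by \eqref{eq:F}. If $\mathcal G^{-1}(w)\in D$, then $\im K(w)\le0<\im(1/w)$. Thus $K(w)-1/w$ takes its values in $\C^-\cup\R$, and $\mu$ is FID by (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:criterion}]
Suppose first that $J=(-1,1)$ and that $h$ and $U$ are regular. Put
$$
f(s)=\sqrt{1-s}\,\sqrt{1+s}\;e^{-U(s)},\qquad s\in\C^-,
$$
with principal square roots. This function extends continuously to $\R$, and it satisfies (a), (c) and (d). On the real line,
\begin{equation}\label{eq:argregular}
\arg f(x)=\begin{cases}
\phantom{-}\pi/2+\pi\theta(x)\ge\pi/2,&x>1,\\
-\pi/2+\pi\theta(x)\le-\pi/2,&x<-1.
\end{cases}
\end{equation}
So (b) holds, and Proposition \ref{prop:inversion} applies with $E=\emptyset$.

Next let $J=(-1,1)$, and let $h$ and $U$ be operator monotone and operator convex on an open interval containing $[-1,1]$. Choose regular approximations $h_n$ and $U_n$ by Lemma \ref{lem:approx}. The measure $\mu$ is the image of $\omega(s)e^{-U(s)}h'(s)\,ds$ under $h$. Consequently the normalized measures built from $h_n$ and $U_n$ converge weakly to $\mu$, which is FID by (F2).

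In general, $\omega$ is the increasing limit of functions $\omega_n(s)=c_n\sqrt{(s-a_n)(b_n-s)}$ supported on compact intervals $[a_n,b_n]\subset J$. In the three cases we can take
$$
\sqrt{(1-1/n)^2-s^2},\qquad\sqrt{(s-1/n)(1-s/n)},\qquad\sqrt{1-s^2/n^2}.
$$
Replace $\omega$ by $\omega_n$ and normalize. After an affine change of the variable $s$, the resulting measure is covered by the previous paragraph. These measures tend to $\mu$ by monotone convergence, and (F2) completes the proof.
\end{proof}

Operator convexity is exactly the right condition on the potential, in the following sense.

\begin{theorem}\label{th:converse}
Let $U$ be a bounded continuous real function on $(-1,1)$. For $t\ge0$ let $\mu_t$ be the probability measure with density proportional to $\sqrt{1-x^2}\,e^{-tU(x)}$. The following are equivalent:
\begin{enumerate}[\rm(1)]
\item $U$ is operator convex;
\item $\mu_t$ is FID for every $t>0$;
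\item $\mu_{t}$ is FID for a sequence of positive numbers $t$ tending to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Theorem \ref{th:criterion}, we only need to derive (1) from (3). We dilate the interval to $(-2,2)$, so that $\mu_0$ becomes the standard semicircle law. Its orthonormal polynomials $C_n$ satisfy $|C_n|\le n+1$ on $[-2,2]$ and
\begin{equation}\label{eq:chebyshev}
\sum_{n\ge0}r^nC_n(x)=\frac1{1-rx+r^2},\qquad|r|<1.
\end{equation}
Put $u_n=\int UC_n\,d\mu_0$. This sequence is square summable.

By \eqref{eq:chebyshev}, for small $w$ we have
$$
g_t(w):=G_{\mu_t}(w+1/w)=\sum_{n\ge0}w^{n+1}\int C_n\,d\mu_t .
$$
Thus $g_0(w)=w$, and the derivative of $g_t(w)$ at $t=0$ is $-\sum_{n\ge1}u_nw^{n+1}$. We differentiate the identity $R_{\mu_t}(g_t(w))+1/g_t(w)=w+1/w$ coefficientwise at $t=0$. Since $R_{\mu_0}(w)=w$, this yields
$$
\frac{d}{dt}\Big|_{t=0}R_{\mu_t}(w)=(1-w^{-2})\sum_{n\ge1}u_nw^{n+1}.
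$$
The cumulants of $\mu_0$ of order at least four vanish. Therefore
$$
\lim_{t\to0^+}\frac{\kappa_{n+4}(\mu_t)}{t}=u_{n+2}-u_{n+4},\qquad n\ge0.
$$

Call a sequence positive definite if all its Hankel matrices are positive semidefinite. This property is preserved by even shifts, by sums and by pointwise limits. By (3) and (F1), the sequence $(u_{n+2}-u_{n+4})_{n\ge0}$ is positive definite. Summing its even shifts, we find that $(u_{n+2})_{n\ge0}$ is positive definite. This sequence tends to zero, so Hamburger's theorem gives a finite positive measure $\nu$ on $(-1,1)$ with $u_{n+2}=\int r^n\,d\nu(r)$.

For $0<\rho<1$ it follows that
$$
U_\rho(x):=\sum_{n\ge0}\rho^nu_nC_n(x)=u_0+\rho u_1x+\rho^2\int\Psi_{\rho r}(x)\,d\nu(r),
$$
where
$$
\Psi_r(x)=\frac1{r^2}\Big(\frac1{1-rx+r^2}-1-rx\Big),\qquad\Psi_0(x)=x^2-1.
$$
Each $\Psi_r$ is operator convex on $(-2,2)$, and hence so is $U_\rho$. As $\rho\to1$ we have $U_\rho\to U$ in $L^2(\mu_0)$, and thus almost everywhere along a subsequence. Convex functions which converge on a dense subset of an open interval converge everywhere on it, to a continuous function. So $U$ is a pointwise limit of operator convex functions.
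\end{proof}

The change of abscissa lets us treat densities with poles on the imaginary axis, such as \eqref{eq:density} for $\alpha<0$.

\begin{Cor}\label{cor:products}
Let $a_k\le b_k$ and $0\le b_k<1$ for $k\ge0$, and suppose that $\sum_k(|a_k|+b_k)<\infty$. Then the probability measure on $(-1,1)$ with density
$$
p(x)=C\sqrt{1-x^2}\prod_{k\ge0}\frac{1-b_kx^2}{1-a_kx^2}
$$
is FID.
\end{Cor}

\begin{proof}
For $0\le a\le b\le1$ put
\begin{equation}\label{eq:L}
L_{a,b}(s)=-\log\frac{1-bs^2}{1-as^2}=\frac12\int_a^b\Big(\frac{s^2}{1-\sqrt t\,s}+\frac{s^2}{1+\sqrt t\,s}\Big)dt .
\end{equation}
This function is operator convex on $(-1,1)$ by \eqref{eq:loewner}. If all $a_k\ge0$, we apply Theorem \ref{th:criterion} with $h(s)=s$ and $U=-\log C+\sum_kL_{a_k,b_k}$.

Otherwise we may assume that $a_0=\min_ka_k<0$. Put $\tau=-a_0/(1-a_0)\in(0,1)$ and
$$
h(s)=\frac{\sqrt{1-\tau}\;s}{\sqrt{1-\tau s^2}}=\frac{\sqrt{1-\tau}}{\pi}\int_{-\sqrt\tau}^{\sqrt\tau}\frac{s}{1-ts}\,\frac{dt}{\sqrt{\tau-t^2}}.
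$$
This is an operator monotone bijection of $(-1,1)$ onto itself. For real $c$ we have
$$
1-c\,h(s)^2=\frac{1-\hat cs^2}{1-\tau s^2},\qquad\text{where }\hat c=\tau+(1-\tau)c.
$$
Our hypotheses give $0=\hat a_0\le\hat a_k\le\hat b_k<1$ and $\hat b_0\ge\tau$. Hence
$$
p(h(s))=C\,\frac{\sqrt{1-s^2}}{\sqrt{1-\tau s^2}}\prod_{k\ge0}\frac{1-\hat b_ks^2}{1-\hat a_ks^2}=\sqrt{1-s^2}\,e^{-U(s)},
$$
with the operator convex function
$$
U=-\log C+\tfrac12L_{0,\tau}+L_{\tau,\hat b_0}+\sum_{k\ge1}L_{\hat a_k,\hat b_k}.
$$
Theorem \ref{th:criterion} applies again.
\end{proof}

\begin{example}
The following laws are FID by Theorem \ref{th:criterion}. We omit normalizing constants, and $h(s)=s$ unless stated otherwise.
\begin{enumerate}[\rm(1)]
\item The normal law, with $J=\R$ and $U(s)=s^2/2$; this is the theorem of \cite{BBLS11}. Likewise we recover from \cite{H14} the beta laws with both parameters at least $3/2$ and the gamma laws of shape at least $3/2$.
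\item The density $|Q|^\beta$ between two consecutive distinct zeros of a real-rooted polynomial $Q$, for $\beta\ge1/2$. After an affine change of variable, $U$ is a nonnegative combination of functions $-\log|s-c|$ with real $|c|\ge1$.
\item The Askey--Wilson laws \cite{AW85} with $0<q<1$ and parameters satisfying $a_1,-a_3\in[0,\sqrt q]$ and $a_2,-a_4\in[0,q]$. With $m(c)=2c/(1+c^2)$, their density is
$$
\sqrt{1-x^2}\prod_{j=1}^4\prod_{k\ge0}\frac{1-m(e_jq^k)x}{1-m(a_jq^k)x},\qquad(e_1,e_2,e_3,e_4)=(\sqrt q,q,-\sqrt q,-q).
$$
It suffices to note that $-\log\frac{1-bx}{1-ax}=\int_a^b\big(x+\frac{tx^2}{1-tx}\big)dt$ is operator convex for $0\le a\le b<1$, and to use the reflection $x\mapsto-x$ for $j=3,4$.
\item The densities $x^\beta e^{-x^r}$ on $(0,\infty)$ with $r\ge1$ and $\beta\ge\max(1/2,r/4)$. For $r>2$ take $h(s)=s^{2/r}$. This family contains the Rayleigh and Maxwell laws and all Weibull laws of shape at least $3/2$.
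\item The Gumbel law and the Fr\'echet laws of shape $r\ge1$. After a reflection, take $h(s)=\log s$ and $h(s)=-s^{-1/r}$. Then $p(h(s))$ equals $se^{-s}$ and $s^{1+1/r}e^{-s}$, respectively.
\end{enumerate}
\end{example}

\section{The Gaussian laws of type B}\label{sec:typeB}
\subsection{The conjectured range}
We begin with a range of parameters which contains that of the Conjecture.

\begin{Prop}\label{prop:conjecture}
If $q\in[0,1]$ and $\alpha\in[-1,q]$, then $\qMP_{\alpha,q}$ is FID.
\end{Prop}
\begin{proof}
By (F2) we may assume that $0<q<1$ and $\alpha>-1$. The density \eqref{eq:density} then has the form required in Corollary \ref{cor:products}. The pairs $(a,b)$ are
$$
\big(\ell(\alpha q^{2k}),\,\ell(q^{2k+1})\big),\quad k\ge0,\qquad\text{and}\qquad\big(0,\,\ell(q^{2k})\big),\quad k\ge1.
$$
\end{proof}

\subsection{The exact boundary}
In this subsection $0<q\le\alpha<1$. Put
$$
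x_\alpha=\ell(\alpha)^{-1/2}=\frac{1+\alpha}{2\sqrt\alpha}.
$$
The function $\Pi_\alpha$ is analytic and positive on $(-x_\alpha,x_\alpha)$. If $\alpha>q$, it has a simple pole at $x_\alpha$, which comes before its first zero $x_q$. In that case everything is decided by the real function
$$
\Phi_\alpha(x)=G_{\mu_{\alpha,q}}(x)+2\pi\sqrt{x^2-1}\;\Pi_\alpha(x),\qquad1<x<x_\alpha.
$$

We shall also use the variable $z$ given by $x=\chi(z):=(z+1/z)/2$. Let $g(z)=G_{\mu_{\alpha,q}}(\chi(z))$ for $|z|<1$, so that $g(0)=0$ and $g'(0)=2$. On the unit circle, \eqref{eq:jump} becomes
\begin{equation}\label{eq:g}
g(z)-g(1/z)=\pi(z-1/z)\,\Pi_\alpha(\chi(z)).
\end{equation}
This identity continues $g$ analytically to the disc $|z|<\alpha^{-1/2}$. We have $g'>0$ on $[0,1)$, and $g'(1)=\pi\Pi_\alpha(1)>0$ by \eqref{eq:g}. Moreover,
\begin{equation}\label{eq:gPhi}
g(z)=\Phi_\alpha(\chi(z)),\qquad1<z<\alpha^{-1/2}.
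\end{equation}

\begin{Lem}\label{lem:monotone}
Let $0<q\le\alpha'<\alpha<1$ and $1<x<x_\alpha$. If $\Phi_\alpha'(x)\le0$, then $\Phi_{\alpha'}'(x)<0$.
\end{Lem}
\begin{proof}
The quotient $M=\Pi_{\alpha'}/\Pi_\alpha$ is a positive multiple of
$$
\prod_{k\ge0}\frac{1-\ell(\alpha q^{2k})x^2}{1-\ell(\alpha'q^{2k})x^2}.
$$
It is even, and it is positive and strictly decreasing on $[0,x_\alpha)$. Write $P(x)=2\pi\sqrt{x^2-1}\,\Pi_\alpha(x)>0$. Since $M'(x)\le0$ and $M(y)>M(x)$ for $|y|\le1$, we get
$$
\Phi_{\alpha'}'(x)=M(x)P'(x)+M'(x)P(x)-\int\frac{M(y)\,d\mu_{\alpha,q}(y)}{(x-y)^2}<M(x)\Phi_\alpha'(x)\le0.
$$
\end{proof}

\begin{Prop}\label{prop:exact}
Let $0<q<\alpha<1$. Then $\qMP_{\alpha,q}$ is FID if and only if $\Phi_\alpha'(x)\le0$ for some $x\in(1,x_\alpha)$.
\end{Prop}

\begin{proof}
We distinguish three cases.

\smallskip
\noindent Case 1. Suppose that $\Phi_\alpha'>0$ on $(1,x_\alpha)$. By \eqref{eq:gPhi} we have $g'>0$ on $[0,\alpha^{-1/2})$, and $g$ tends to $+\infty$ at the right endpoint. Thus $\chi\circ g^{-1}$ is a real-analytic continuation of $K_{\mu_{\alpha,q}}$ to $(0,\infty)$, and it tends to $x_\alpha$ at infinity. By Lemma \ref{lem:obstruction} the measure is not FID.

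\smallskip
\noindent Case 2. Suppose that $\Phi_\alpha'(\xi)<0$ for some $\xi\in(1,x_\alpha)$. The density \eqref{eq:density} can be written as
\begin{equation}\label{eq:f}
f(s)=\sqrt{1-s^2}\;\frac{1-s^2/x_q^2}{1-s^2/x_\alpha^2}\;e^{-U(s)},
\end{equation}
where, in the notation \eqref{eq:L},
$$
U=-\log C_{\alpha,q}+\sum_{k\ge1}\Big(L_{\ell(\alpha q^{2k}),\,\ell(q^{2k})}+L_{0,\,\ell(q^{2k+1})}\Big).
$$
All indices here are at most $\ell(q^2)<\ell(q)$. Hence $U$ is operator convex on an open interval containing $[-x_q,x_q]$.

By Lemma \ref{lem:approx} and a dilation, $U$ is a limit in $C^1[-x_q,x_q]$ of regular convex functions whose $\theta$ vanishes on $[-x_q,x_q]$. We may take them even, and normalized so that \eqref{eq:f} is a probability density on $(-1,1)$. The strict inequality at $\xi$ persists for close approximations. By (F2) it is enough to prove that these approximations give FID measures.

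So let $U$ be one of them. Let $\mu$ be the measure with density \eqref{eq:f}, and let $\Phi$ be the function corresponding to $\Phi_\alpha$, so that $\Phi'(\xi)<0$. We apply Proposition \ref{prop:inversion} with $h(s)=s$ and $E=\{\pm x_\alpha\}$. Conditions (a), (c) and (d) are clear. As in \eqref{eq:argregular}, we find
$$
\arg f(x)=\begin{cases}
\phantom{-}\pi/2,&1<x<x_\alpha,\\
-\pi/2,&x_\alpha<x<x_q,\\
\phantom{-}\pi/2+\pi\theta(x),&x>x_q,
\end{cases}
$$
and $\arg f(-x)=-\arg f(x)$. Thus (b) holds. By symmetry, it remains to show that $x_\alpha\notin\overline D$.

The function $\Gt$ extends continuously to $\C^-\cup(-1,x_\alpha)$ and is real on $[1,x_\alpha)$. On $(1,x_\alpha)$ it equals $\Phi$, and it continues analytically across this interval. Near $x_\alpha$ it agrees with a meromorphic function which is real on $\R$ and has principal part $c/(x_\alpha-s)$ with $c>0$. Hence $\im\Gt<0$ on a small open lower half-disc $B$ centered at $x_\alpha$.

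Suppose that $x_\alpha\in\overline D$. Then $B\subset D$. Choose a point $\eta\in(\xi,x_\alpha)$ inside the diameter of $B$. Since $D$ is connected, a simple polygonal arc joins $\eta$ to some $\eta'\in(-1,1)$ and lies, apart from its endpoints, in $D\cap\C^-$. This arc and the segment $[\eta',\eta]$ bound a Jordan domain $V\subset\C^-$. The harmonic function $\im\Gt$ is continuous on $\overline V$ and nonpositive on $\partial V$. It is therefore nonpositive in $V$. But for small $\delta>0$ the point $\xi-\ri\delta$ lies in $V$, and
$$
\im\Gt(\xi-\ri\delta)=-\delta\,\Phi'(\xi)+O(\delta^2)>0.
$$
This contradiction shows that $x_\alpha\notin\overline D$, so $\mu$ is FID.

\smallskip
\noindent Case 3. Suppose that $\Phi_\alpha'(\xi)=0$ for some $\xi\in(1,x_\alpha)$. By Lemma \ref{lem:monotone} and Case 2, the measure $\qMP_{\alpha',q}$ is FID for all $\alpha'\in(q,\alpha)$. Let $\alpha'\to\alpha$ and use (F2).
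\end{proof}

It remains to find out when this condition holds for some $\alpha>q$. For this purpose we set
$$
\Theta(q,v)=\sum_{k\ge0}(-1)^k(2k+1)q^{k^2}v^k=1-3qv+5q^4v^2-7q^9v^3+\cdots.
$$

\begin{Lem}\label{lem:q0}
The function $\Theta(q,1)$ has exactly one zero $q_0$ in $(0,1)$, and $q_0=0.3615\ldots$. For $0<q<1$, the derivative $\Phi_q'$ takes a negative value on $(1,x_q)$ if and only if $q>q_0$.
\end{Lem}

\begin{proof}
Let $\alpha=q$. The right side of \eqref{eq:g} is then a constant multiple of
$$
(z-1/z)\prod_{k\ge1}(1-q^{2k}z^2)(1-q^{2k}z^{-2}).
$$
By the Jacobi triple product, it is also a multiple of $\sum_{k\in\Z}(-1)^kq^{k(k+1)}z^{2k+1}$. Since $g'(0)=2$, we obtain the formula of \cite{ABBL10},
\begin{equation}\label{eq:partialtheta}
g(z)=2\sum_{k\ge0}(-1)^kq^{k(k+1)}z^{2k+1},\qquad\text{so that}\qquad g'(z)=2\,\Theta(q,qz^2).
\end{equation}
By \eqref{eq:gPhi}, the derivative $\Phi_q'$ takes a negative value on $(1,x_q)$ if and only if $\Theta(q,v)<0$ for some $v\in(q,1)$.

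We first show that $\Theta(q,1)<0$ for $3/5\le q<1$. For $z>1$ we have
$$
g(z)=2\sum_{k\in\Z}(-1)^kq^{k(k+1)}z^{2k+1}+G_{\mu_{q,q}}(\chi(z)).
$$
We differentiate at $z=q^{-1/2}$, where $\chi=x_q$ and $\chi'=(1-q)/2$. Jensen's inequality gives $G_{\mu_{q,q}}'(x_q)\le-x_q^{-2}=-\ell(q)$. By Gauss's identity,
$$
\sum_{k\in\Z}(-1)^k(2k+1)q^{k^2}=\sum_{k\in\Z}(-1)^kq^{k^2}=\prod_{n\ge1}\frac{1-q^n}{1+q^n}.
$$
Altogether,
$$
\Theta(q,1)\le\prod_{n\ge1}\frac{1-q^n}{1+q^n}-\frac{q(1-q)}{(1+q)^2}\le\frac{1-q}{1+q}\left[\frac{1-q^2}{1+q^2}\cdot\frac{1-q^3}{1+q^3}-\frac q{1+q}\right].
$$
The square bracket decreases in $q$. At $q=3/5$ it is less than $0.31-0.375<0$.

On $[0,3/5]$ the function $\Theta(q,1)$ is convex. Indeed, its second derivative $60q^2-504q^7+\cdots$ is an alternating series, in which the ratio of consecutive absolute values is at most $8.4\,q^5<1$. As $\Theta(0,1)=1$, there is exactly one zero $q_0$ in $(0,1)$, with $\Theta(q,1)>0$ before it and $\Theta(q,1)<0$ after it. The first terms of the series give $\Theta(0.3615,1)>0>\Theta(0.3616,1)$.

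If $q>q_0$, then $\Theta(q,v)<0$ for $v$ close to $1$. Now let $q\le q_0$ and $0<v\le1$. The series $\partial_v\Theta(q,v)=-3q+10q^4v-\cdots$ is alternating, with ratios at most $10q^3/3<1$, so its sum is negative. Hence $\Theta(q,v)\ge\Theta(q,1)\ge0$.
\end{proof}

We can now state the classification announced in the introduction.

\begin{theorem}\label{th:typeB}
Let $\alpha\in[-1,1]$, and let $q_0=0.3615\ldots$ be the unique zero of $\sum_{k\ge0}(-1)^k(2k+1)q^{k^2}$ in $(0,1)$.
\begin{enumerate}[\rm(1)]
\item If $0\le q\le q_0$ or $q=1$, then $\qMP_{\alpha,q}$ is FID if and only if $\alpha\le q$.
\item If $q_0<q<1$, then $\qMP_{\alpha,q}$ is FID if and only if $\alpha\le\alpha_c(q)$. Here $\alpha_c(q)\in(q,1)$ is the largest $\alpha\in(q,1)$ for which $\Phi_\alpha'(x)\le0$ at some point $x\in(1,x_\alpha)$.
\item If $-1<q<0$, then $\qMP_{\alpha,q}$ is FID for $\alpha=q$ and is not FID for $\alpha>q$.
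\end{enumerate}
In particular, the conjecture of Bo\.zejko, Ejsmont and Hasebe holds.
\end{theorem}

\begin{proof}
For $q\in[0,1]$, the range $\alpha\le q$ is covered by Proposition \ref{prop:conjecture}. This settles $q=1$. For $q=0$ and $\alpha>0$ the fourth free cumulant is negative, so the measure is not FID.

Let $0<q<1$. First we check that $\mu_{1,q}$ is not FID. By \eqref{eq:density}, its density behaves like a positive multiple of $(1-x)^{-1/2}$ near $x=1$. Its Cauchy transform therefore maps $(1,\infty)$ onto $(0,\infty)$, with negative derivative, and Lemma \ref{lem:obstruction} applies.

Let $S$ be the set of $\alpha\in(q,1)$ for which $\qMP_{\alpha,q}$ is FID. By Proposition \ref{prop:exact} and Lemma \ref{lem:monotone}, $\alpha\in S$ implies $(q,\alpha]\subset S$. By (F2) and the previous paragraph, $S$ is either empty or equal to $(q,\alpha_c(q)]$ with $\alpha_c(q)<1$.

If $S\ne\emptyset$, then Lemma \ref{lem:monotone} with $\alpha'=q$ shows that $\Phi_q'$ takes a negative value on $(1,x_q)$. Conversely, suppose that $\Phi_q'(\xi)<0$ for some $\xi\in(1,x_q)$. By continuity, $\xi<x_\alpha$ and $\Phi_\alpha'(\xi)<0$ for $\alpha$ slightly larger than $q$, so $S\ne\emptyset$. Thus, by Lemma \ref{lem:q0}, $S$ is nonempty exactly when $q>q_0$. This proves (1) and (2).

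Finally, let $-1<q<0$. The measure $\mu_{q,q}=\mu_{0,q^2}$ is FID by Proposition \ref{prop:conjecture}. Let $\alpha>q$ and $\mu=\mu_{\alpha,q}$, and put $y_0=|\ell(q)|^{-1/2}$. Since $\ell(\alpha q^{2k})>\ell(q)$ for all $k\ge0$, the function $\Pi_\alpha$ has no pole on the segment from $0$ to $-\ri y_0$, and it vanishes at $-\ri y_0$. By \eqref{eq:jump}, the function
$$
\psi(y)=\begin{cases}
\ri\,G_\mu(\ri y),&y>0,\\
\ri\,G_\mu(\ri y)+2\pi\sqrt{1+y^2}\;\Pi_\alpha(\ri y),&-y_0\le y<0,
\end{cases}
$$
extends to a real-analytic, real-valued function on $[-y_0,\infty)$. It is positive on $[0,\infty)$, while $\psi(-y_0)=\ri\,G_\mu(-\ri y_0)<0$. Let $y_1$ be its largest zero.

Suppose that $\mu$ is FID. Then $K_\mu$ is analytic on $\C^-$ by (F1). The identity $K_\mu(-\ri\psi(y))=\ri y$ holds for large $y$, and hence on the whole of $(y_1,\infty)$. So $\psi$ is injective there. This is impossible, because $\psi$ is positive on that interval and tends to $0$ at both of its ends.
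\end{proof}

\begin{remark}
(1). Whenever $\qMP_{\alpha,q}$ is FID, the limit law of the central limit theorem in \cite{E17} is the distribution at time one of a free L\'evy process. By (F1), all Hankel matrices $(\kappa_{i+j})_{1\le i,j\le n}$ of its free cumulants are then positive semidefinite.

\noindent(2). By (F2), the property passes to scaling limits. These include the symmetric Meixner laws which arise in \cite[Example 3.4(6)]{BEH15} from $\alpha=-q^{2\gamma}$ as $q\to1$.
\end{remark}

\noindent\textbf{Open problem.}
Decide which of the laws $\qMP_{\alpha,q}$ with $-1<\alpha<q<0$ are FID. In this triangle the poles and zeros of \eqref{eq:density} alternate along the imaginary axis, and Corollary \ref{cor:products} does not apply.

\end{document}
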